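# Settling time of infinite-horizon finite-time model predictive control: worst-case bounds and the price of replanning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Yuan, Zheng and Zuo obtain finite-time stabilization from an infinite-horizon quadratic model predictive controller (MPC) that leaves its first $n$ stages unpenalized, where $n$ is the order of the plant. This paper bounds its worst-case settling time for controllable single-input linear plants. Suppose that the convex constraint sets contain the unit ball and lie in the ball of radius $\kappa$, and that the origin can be reached in $T_0$ steps. Following the first plan, and finishing with the deadbeat law, takes at most $T_0+O((T_0\kappa^2)^{1/3})$ steps. The receding-horizon loop can be far slower. For every such plant of order $n\ge20$, all positive definite weights, and $T_0\ge\kappa$ with $\kappa$ large, its worst case over constraints and initial states is $T_0\kappa^2/(\log\kappa)^{\Theta(1)}$. A singular choice of weights restores the first bound.

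## I. Introduction

A finite-time controller is judged by the number of steps it needs to bring the state to zero. Without constraints, deadbeat feedback needs at most $n$. With constraints, the natural benchmark is the minimum time over all admissible inputs.

MPC can enforce finite-time convergence through terminal constraints [3] or through the distance to a target set [4]. Another way is to postpone the start of the cost, as in the deadbeat settings of generalized predictive control [5]. In [2], only the $n$-th predicted state is penalized. Zhu, Yuan, Zheng and Zuo [1] enlarge the feasible region of that design by summing quadratic stage costs from stage $n$ to infinity, and they prove that the loop settles in finite time.

Little is known about this time. A remark in [1] estimates it, for a finite horizon, by following one feasible input sequence. The standard cost-counting argument for the constrained linear quadratic regulator [6], [7] gives a bound proportional to the optimal cost, which is $O(T_0\kappa^2)$. We know of no better published bound for general convex constraints, and of no matching lower bound.

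The difficulty is that the cost of [1] does not obey the principle of optimality, so the loop need not execute its plans. Procrastination by time-inconsistent planners is familiar from economics [8] and from the graph model of Kleinberg and Oren [9], and we borrow that mechanism. Constraints have also been used to make an optimizer reproduce prescribed dynamics [10], [11]. Here, however, the plant and weights are given, there is one input, and the constraint set must be convex and contain a ball. The optimizer can therefore mix any plans that it is offered.

The main *contributions* are as follows.

- A single plan, finished by the deadbeat law, settles within $T_0+O((T_0\kappa^2)^{1/3})$ steps. So does the MPC with one singular choice of weights (Theorem 1).
- With positive definite weights, the bound $O(T_0\kappa^2)$ can be improved by a power of $\log\kappa$ (Theorem 2).
- For $n\ge20$ and $T_0\ge\kappa$, it cannot be improved by more than a power of $\log\kappa$, whatever the controllable plant and positive definite weights (Theorem 3). The constraint polytope that shows this depends on both.

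For $T_0=\kappa$, replanning can thus turn $O(\kappa)$ steps into $\kappa^{3-o(1)}$ steps.

## II. Problem formulation

### A. Notation

Positive constants $c$, $C$, and the constants in $O(\cdot)$, depend only on the plant and the weights. They may change from line to line. Logarithms are natural. A *window* of a scalar sequence $y$ is a vector $y_{[s,t]}=(y_s,\dots,y_t)$.

### B. Existing result on finite-time MPC

Consider
$$x(k+1)=Ax(k)+bu(k),\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R .$$

**Assumption 1.** The matrix $S=[A^{n-1}b,\dots,Ab,b]$ is invertible.

**Assumption 2.** The sets $\mathcal X$ and $\mathcal U$ are closed and convex. Each contains the unit ball and lies in the ball of radius $\kappa$, both centered at the origin.

Given $Q\succ0$ and $R>0$, the controller of [1] minimizes
$$\sum_{i=n}^\infty\left(\|x(i|k)\|_Q^2+\|u(i|k)\|_R^2\right) \tag{1}$$
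subject to the dynamics, $x(0|k)=x(k)$, $u(i|k)\in\mathcal U$ and $x(i+1|k)\in\mathcal X$ for all $i\ge0$. It applies the first input and repeats. Near the origin this gives the deadbeat law $u=-K_{db}x$, where $K_{db}=S_n^TA^n$ and $S_n^T=[1,0,\dots,0]S^{-1}$.

### C. Problem statement

Let $T$ be the first time from which the closed-loop state stays at zero. Let $T_{\min}$ be the least time in which $x(0)\in\mathcal X$ can be steered admissibly to zero. The *objective* is to find how large $T$ can be when $T_{\min}\le T_0$, where $T_0$ is a positive integer.

We work in canonical coordinates. Put $y_k=u(k)+K_{db}x(k)$ for $k\ge0$, and $y_{i-n}=S_n^TA^ix(0)$ for $0\le i<n$. Then $y_{k-n+i}=S_n^TA^ix(k)$ for $0\le i<n$. Thus $x(k)$ corresponds linearly and bijectively to $y_{[k-n,k-1]}$, and $(x(k),u(k))$ to $y_{[k-n,k]}$.

Multiply $y$ by a fixed constant so that the constraints read $y_{[t-n,t]}\in\mathcal Z$, with $\mathcal Z$ closed, convex and containing $[-1,1]^{n+1}$. The cost (1) becomes
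$$H_k(y)=\sum_{t\ge k}\ell_t(y),\qquad \ell_t(y)=y_{[t,t+n]}^TWy_{[t,t+n]},\qquad W\succ0 .$$
We write $H_k(y,y')$ and $\ell_t(y,y')$ for the bilinear forms.

A *feasible plan* at time $k$ is a square-summable sequence that agrees with the past before $k$ and satisfies the constraints for $t\ge k$. Since $H_k$ is comparable to $\sum_{t\ge k}y_t^2$, there is a unique optimal plan $y$, characterized by
$$H_k(y,y'-y)\ge0\quad\text{for every feasible }y'. \tag{2}$$

A sequence is *quiet at* $\tau$ if $|y_t|\le1$ for $\tau-n\le t<\tau$. A feasible plan that is quiet at $\tau\ge k$ remains feasible when *truncated*, that is, set to zero from $\tau$ on. Truncation amounts to applying the deadbeat law.

## III. Main results

### A. Settling time without replanning

**Lemma 1.** Let $y$ be optimal at time $k$. Let $\hat y$ be feasible and vanish from time $s\ge k$ on, and put $E=H_k(\hat y)-H_k(y)$. Then $y$ is quiet at some time in $[s,\,s+2n+CE^{1/3}]$.

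***Proof:*** Let $\tau\ge s$ be the first quiet time, and let $\mathcal R=\{t:s+n<t\le\tau-n\}$. On $\mathcal R$ we have $\bar a_t:=\max_{|r-t|\le n}|y_r|>1$.

Fix a small constant $\epsilon\le1/(2n)$. Put $\omega_t=1$ for $t\le s+n$, put $\omega_t=(1+\epsilon/\bar a_t)\omega_{t-1}$ on $\mathcal R$, and keep $\omega$ constant afterwards. For $|r-t|\le n$ we have $|\log(\omega_r/\omega_t)|\le n\epsilon/\max(1,|y_r|)$, so
$$|(1-\omega_r/\omega_t)y_r|\le2n\epsilon\le1. \tag{3}$$

The sequence $y+\lambda(\hat y-\omega y)$ is feasible for small $\lambda>0$. A window ending at $t\le s+n$ is a convex combination of windows of $y$ and $\hat y$. By (3), a later window is $1-\lambda\omega_t$ times that of $y$ plus $\lambda\omega_t$ times a point of the unit cube.

If $\omega$ is not constant on $[t,t+n]$, then $y_{[t,t+n]}$ has an entry of modulus above $1$. Hence (3) gives $\ell_t(y,\omega y)\ge\frac12\omega_t\ell_t(y)$ for every $t$, if $\epsilon$ is small. By (2),
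$$H_k(y,\hat y-y)\ge H_k(y,(\omega-1)y)\ge\sum_{t\ge s}(\tfrac12\omega_t-1)\ell_t(y).$$
Also $E=2H_k(y,\hat y-y)+H_k(\hat y-y)$. The first term is nonnegative, and the second is at least $\sum_{t\ge s}\ell_t(y)$. Therefore $\sum_{t\ge s}\omega_t\ell_t(y)\le2E$, and so $\sum_{\mathcal R}\omega_t\bar a_t^2\le CE$.

On $\mathcal R$ we have $\omega_{t-1}^{-1/2}-\omega_t^{-1/2}\ge c\,\bar a_t^{-1}\omega_t^{-1/2}$, and the left side telescopes. Hölder's inequality gives
$$|\mathcal R|\le\Big(\sum_{\mathcal R}\omega_t\bar a_t^2\Big)^{1/3}\Big(\sum_{\mathcal R}\bar a_t^{-1}\omega_t^{-1/2}\Big)^{2/3}\le CE^{1/3}.\qquad\square$$

**Theorem 1.** Under Assumptions 1 and 2, let $T_{\min}\le T_0$. Each of the following controllers respects the constraints and settles within $T_0+C(T_0\kappa^2)^{1/3}$ steps:

1) the plan computed from (1) at time $0$, truncated at its first quiet time;
2) the receding-horizon controller (1) with $Q=S_nS_n^T$ and $R=0$.

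***Proof:*** A minimum-time plan vanishes from $T_0$ on and costs at most $CT_0\kappa^2$. Lemma 1 gives 1).

In 2), $\ell_t(y)$ is a constant multiple of $y_t^2$. The proof of Lemma 1 still applies, since now $\ell_t(y,\omega y)=\omega_t\ell_t(y)$. The principle of optimality holds, so the loop follows its first plan. That plan vanishes from its first quiet time on, because truncation would otherwise lower its cost. $\square$

**Remark 1.** The weights in 2) penalize the deviation of the input from a fixed feedback, which is a known device [12]. The new part is the settling-time bound.

### B. Upper bound under replanning

**Theorem 2.** Under Assumptions 1 and 2, let $Q\succ0$, $R>0$, $\kappa\ge3$ and $T_{\min}\le T_0$. Then
$$T\le\frac{C\,T_0\kappa^2}{(\log\kappa)^c}.$$

***Proof:*** Let $y^k$ be the optimal plan at time $k$, $J_k$ its cost, and $\tau_k\ge k$ its first quiet time. Let $y$ be the closed-loop sequence. Since $y^k$ remains feasible at time $k+1$,
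$$J_k-J_{k+1}\ge\ell_k(y^k)\ge c\,y_k^2. \tag{4}$$
Let $k^*$ be the first quiet time of $y$. Then $J_{k^*}=0$ and $T\le k^*+n$. Counting entries of modulus above $1$ in (4) gives
$$k^*\le k+C(1+J_k)\quad\text{for all }k. \tag{5}$$

Comparing $y^k$ with its truncation at $\tau_k$ shows that the stages $t\ge\max(k,\tau_k-n)$ cost at most $C$ in both plans. For $k<k^*$, the truncation is feasible at time $k+1$ and costs at most $J_k+C$. Lemma 1 then gives
$$\tau_{k+1}\le\tau_k+C(1+J_k-J_{k+1})^{1/3}. \tag{6}$$

By (4), $y$ is itself feasible at time $k$, with $H_k(y)\le CJ_k$. Apply (2), split the sum at $\tau_k-n$, and use the Cauchy–Schwarz inequality and (4):
$$J_k\le H_k(y^k,y)\le C\sqrt{J_k}\left(\sqrt{J_k-J_{\tau_k}}+1\right).$$
Hence
$$J_{\tau_k}\le(1-c)J_k+1. \tag{7}$$

Put $t_0=0$ and $t_{i+1}=\min(\tau_{t_i},k^*)$. Choose $\bar E=CT_0\kappa^2\ge J_0+k^*$, and let $\delta_i=(t_i-t_{i-1})/\bar E$. Lemma 1 gives $\delta_1\le C/\kappa$. Summing (6) over $[t_{i-1},t_i)$ and using Hölder's inequality gives $\delta_{i+1}\le C\delta_i^{2/3}$. Thus $\delta_i\le C\kappa^{-(2/3)^{i-1}}$.

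Take $i=\lceil\log\log\kappa\rceil$. Then $t_i\le C\bar E\,i\exp(-\sqrt{\log\kappa})$, and (7) gives $J_{t_i}\le(1-c)^i\bar E+C$. Now apply (5) with $k=t_i$. $\square$

### C. A terminal ramp

The lower bound uses plans that end in a slow ramp, which remains costly under small perturbations. Define the *slack*
$$v_t(y)=5+y_t+\tfrac12y_{t-1}-\tfrac12y_{t-3}-y_{t-4}=s_t+\tfrac32s_{t-1}+\tfrac32s_{t-2}+s_{t-3}, \tag{8}$$
where $s_t=1+y_t-y_{t-1}$. Let $\theta=\arccos(-1/4)$, which is not a rational multiple of $\pi$. The linear part of (8) annihilates the *free modes* $1$, $(-1)^t$, $\cos\theta t$ and $\sin\theta t$. On the unit cube, $2\le v_t\le8$.

*Block* $m$ consists of the times $10m,\dots,10m+9$, and $y[m]$ is the restriction of $y$ to it. For a large parameter $\Lambda$, consider the inequality
$$v_{t+10}\le\Lambda v_t. \tag{9}$$

**Lemma 2.** There is an integer $G\ge1$, depending only on $W$, with the following property. Let $e<d$ be integers, and put $M=10(d-e)$, $t_0=10e+4$ and $r_t=10d-t+\cos\theta t$. Prescribe the $n$ entries before $t_0$, all of modulus at most $2M$, with the last four equal to those of $r$. Let $y$ minimize $H_{t_0-n}$ subject to (9) for $t\ge t_0$, and let $g$ be the gradient at $y$. For large $\Lambda$, uniformly in the prescribed entries:

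1) $|y_t|\le CM$ for $t\ge t_0$, and $\sum_{t\ge10d}y_t^2\le C$.
2) If $t\ge t_0$ lies in block $m$, then
$$\Lambda^{\min(m-d,0)-G}\le v_t(y)\le\Lambda^{m-d+G}.$$
In particular, $y\to r$ on the blocks $e\le m<d-G$ as $\Lambda\to\infty$.
3) Every square-summable $y'$ that obeys (9) for $t\ge t_0$, whatever its past, satisfies
$$\sum_{t\ge t_0}g_t(y'_t-y_t)\ge-CM^2\max_{t_0-4\le t<t_0}|y'_t-y_t|.$$

***Proof:*** 1) The slack of $y$ is bounded, so (9) forces $v_t(y)\ge0$ for $t\ge t_0$.

Let $\hat y$ follow $r$ up to time $10d+20$ and vanish afterwards. By (8), its slack is zero from $t_0$ up to that time and nonnegative later. A sequence that descends at half the speed until it is below $-20$, and then vanishes, has slack at least $1/2$. Mixing a small fixed amount of it into $\hat y$ gives a sequence that obeys (9) for large $\Lambda$. Hence $H_{t_0-n}(y)\le H_{t_0-n}(\hat y)+1$.

Let $\psi$ be the causal sequence that the linear part of (8) maps to a unit impulse. For $t\ge0$, $\psi_t$ is $1/5$ plus a combination of the three oscillating modes.

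The gradient $\hat g$ at $\hat y$ vanishes after $t_1=10d+20+n$. It is $O(M)$ at the first $n$ free times, and $\hat g_s=2(\mathbf 1^TW\mathbf 1)(10d-s)+O(1)$ at the remaining times up to $t_1$. Summation by parts gives, for $t_0\le t\le t_1$,
$$\lambda_t:=\sum_{s\ge t}\psi_{s-t}\hat g_s=\tfrac15(\mathbf 1^TW\mathbf 1)(10d-t)^2+O(1+|10d-t|). \tag{10}$$
Thus $\lambda_t>0$ for $t\le10d-C$, and only $O(1)$ further terms are nonzero, each of size $O(1)$. Consequently
$$\sum_t\hat g_t(y_t-\hat y_t)=\sum_t\lambda_t\big(v_t(y)-v_t(\hat y)\big)\ge-C\|y-\hat y\|_2 .$$
Expanding the cost gives $1\ge c\|y-\hat y\|_2^2-C\|y-\hat y\|_2$, so $\|y-\hat y\|_2\le C$. This proves 1), and also gives $v_t(y)\le C$ and $\|g-\hat g\|_2\le C$.

2) By 1), there is $t_2\in(t_1,10d+C]$ with $|y_t|\le1$ for $|t-t_2|\le20$. Cutting off a combination of free modes at $t_2$ affects only finitely many inequalities (9), all strict at $y$.

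Suppose that (9) is strict at some $t\le10d-C$. Consider the direction
$$z_s=-\sum_{i\ge0,\ t-10i\ge t_0}\Lambda^{-i}\psi_{s-t+10i},$$
cut off at $t_2$. It affects only strict inequalities, so it is feasible. The derivative of the cost along it is
$$-\sum_i\Lambda^{-i}\left(\lambda_{t-10i}+O\big(\sqrt{t_2-t+10i}\big)\right),$$
which is negative by (10) if $C$ is large. Hence (9) is an equality for $t\le10d-C$. Together with $v_t\le C$, this gives the upper bound.

For the lower bound, 1) provides $t'\equiv t\pmod{10}$ with $t\le t'\le\max(t,10d)+C$ and $v_{t'}\ge2$. Iterate (9) from $t$ to $t'$.

3) Let $z$ be the combination of free modes that equals $y'-y$ at the four times before $t_0$, cut off at $t_2$. Then $y'-y-z$, restricted to $t\ge t_0$, is a feasible direction at $y$. Finally, $|z_t|$ is at most $C$ times the stated maximum, and $\sum_{t_0\le t<t_2}|g_t|\le CM^2$. $\square$

### D. Construction of the state constraint

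Let $n\ge20$. We build plans $P^0,\dots,P^L$ in which $P^{l+1}$ postpones a step of $P^l$ and ends later. The postponement looks costly in advance and profitable when it falls due. At amplitude $a$, the profit pays for about $a^{2/3}$ additional steps at amplitude $a^{2/3}$, and the process repeats on those steps. Further small signals prevent the optimizer from gaining by mixing plans.

The parameters are chosen in this order: a small $\varepsilon>0$, large integers $L_1\ge a_1$, a small $\eta>0$, and $\Lambda$. Until the proof of Theorem 3, constants are independent of all of them. The notation $o(\cdot)$ refers to $\Lambda\to\infty$.

**The bias of the cost.** Since $W$ is invertible, there is $\sigma\in\{1,-1\}$ such that $W\mathbf e$, with $\mathbf e=(1,\sigma,\dots,\sigma^n)^T$, has a nonzero entry other than entry $0$. At the sequence $y_t=\sigma^t$, for $t\ge k$,
$$\frac{\partial H_k}{\partial y_t}=2\sigma^t\gamma_{t-k},\qquad\gamma_r=\sum_{i=0}^{\min(r,n)}\sigma^i(W\mathbf e)_i . \tag{11}$$
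Put $\gamma=\gamma_n>0$. Let $i_0<n$ be the last index with $\gamma_{i_0}\ne\gamma$, and put $\Delta=\gamma-\gamma_{i_0}$. Write $i_0=10q-f$ with $0\le f\le9$, so that $0\le q<n$.

**The block format.** Split each block into positions 0–4 and 5–9. The half that contains position $f$ is the *data half*, and the other is the *lock half*. The last time of the lock half is the *lock time*. Position $f$ is the *flag*. Two other data positions are *counters* $0$ and $1$, and two are unused.

Let $\bar y$ be the periodic sequence equal to $(4,3,2,1,0)$ on the lock half and to $2$ on the data half. Its slack is $0$ at lock times and at least $1$ elsewhere.

**Levels and decisions.** Define
$$a_{i+1}=\lfloor\varepsilon a_i^{2/3}\rfloor,\quad L_{i+1}=L_ia_{i+1},\quad U_i=nL_i,\quad h_i=\varepsilon a_i,\quad p_i=|\Delta|a_ih_i .$$
Let $I$ be the last index with $a_{I+1}\ge G$. Put $B_1=0$ and $B_{i+1}=B_i+10U_i$. *Level* $i$ consists of the blocks $B_i\le m<B_{i+1}$, with local coordinate $\rho=(m-B_i)/U_i$.

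Each level $i\le I$ has $L_i$ *decisions*. Number them all consecutively as $l=0,\dots,L-1$. If $l$ is the $\nu$-th decision of level $i$, with $0\le\nu<L_i$, put
$$m_l=B_i+U_i+\nu n-q,\qquad k_l=10m_l+f,$$
$$e_l=B_{i+1}+10na_{i+1}\nu,\qquad d_l=e_l+10na_{i+1}+3G.$$
Assign the index $L$ to level $I$, define $e_L$ and $d_L$ by taking $\nu=L_I$, and put $m_L=\infty$. With $M_l=10(d_l-e_l)$, we have
$$e_{l+1}=d_l-3G,\qquad d_{l+1}-d_l>2G,\qquad M_l\le Ca_{i+1},\qquad M_l^3\le C\varepsilon^2p_i . \tag{12}$$

**Nominal sequences.** Let $\alpha_i=-a_i\operatorname{sgn}\Delta$ and $\phi(\rho)=\max(0,\min(\rho,1,5-\rho))$. Put
$$F^0_t=\bar y_t+\cos\theta t+\phi(\rho)\left(\alpha_i\sigma^t+h_i\mathbf 1_{\rho\ge1}\right)$$
on level $i$, omitting the last term outside levels $1,\dots,I$. Put $F^{l+1}=F^l+D^l$. For a decision $l$ of level $i$, the sequence $D^l$ is the sum of four parts:

- a *pulse*, equal to $-h_i$ on the $n$ blocks starting with block $m_l+q$;
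- a *tent*, equal to $\chi_i\sigma^t\max(0,1-|\rho-3|)$ on level $i$, where $10U_i\chi_i=\big(5n(1+\sigma)-\Delta/(2\gamma)\big)h_i$;
- the value $\eta$ at the flag of each block $m_l\le m<m_{l+1}$;
- the value $\eta$ at counter $i\bmod2$ of each block $m>m_l$.

Choose $\eta$ with $L\eta\le1/40$ and $\eta a_1d_L\le1$. The first nonzero entry of $D^l$ is at time $k_l$, and its pulse starts at the even time $k_l+i_0$.

**Plans.** Let $\iota(m)$ be the number of decisions with $m_l<m$, and put $w_l(m)=\Lambda^{m-d_l+G}$. On each block $m<e_l$, the plan $P^l$ equals $F^l$ with $w_{\min(l,\iota(m))}(m)$ added at the lock time. From block $e_l$ on, it is the sequence of Lemma 2 with $(e,d)=(e_l,d_l)$.

That lemma applies because the $n$ entries before block $e_l$ have modulus at most $2a_{i+1}+6$. For $l<l'$, the plans $P^l$ and $P^{l'}$ first differ at time $k_l$.

The slack of $P^l$ has the following values.

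- At lock times before block $e_l$, it equals the added value.
- At other times before that block, it is at least $1/2$. Indeed, apart from upward steps of size $h_i$, which increase (8), the free-mode part changes by at most $(a_i+Ch_i)/U_i\le1/10$ between blocks. The small added entries are at most $1/20$, and the coefficients of $y$ in (8) have total modulus $3$.
- At the first four times of block $e_l$, it is at least $1$, because the jump to height about $M_l\ge100na_{i+1}$ dominates (8).

With Lemma 2, it follows that every plan obeys (9) at all times when $\Lambda$ is large.

**The constraint.** Let $\mathcal P\subset\mathbb R^{20}$ be the convex hull of the following *generators*: the vertices of $[-1,1]^{20}$, and the windows $(l,t):=P^l_{[t,t+19]}$ with $t\ge-20$. The plans tend to zero, so $\mathcal P$ is a polytope.

Require the last 20 entries of the state to lie in $\mathcal P$. Bound all entries, and the input, by $Ca_1$, with $C$ large enough to admit every plan. Start from the common past $P^0_{[-n,-1]}$. Inequality (9) involves 15 consecutive entries and holds on all generators, so every feasible plan obeys it.

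### E. Lower bound under replanning

We use two affine functions of a block $Y$. The first, $w(Y)$, is the slack computed from the five entries of its lock half. For the second, subtract $(4,3,2,1)$ from the first four lock entries and expand the result in the free modes, with time counted from the start of the lock half. The coefficients of cosine and sine form the *clock* $\zeta(Y)\in\mathbb R^2$.

On a generator, these functions are evaluated on its first ten entries. All generators have $w\ge0$ and are bounded uniformly in $\Lambda$. The term $\cos\theta t$ contributes a unit vector $\zeta_t$ to the clock of a window that starts at $t$, and these vectors are distinct.

Call a generator *low* if $w<\Lambda^{-2G}$. A low generator is a window $(l,t)$ whose lock half is a true lock half before block $e_l$, or lies on the ramp before block $d_l-G$. Its clock is therefore $\zeta_t+o(1)$, and $t$ lies in a fixed finite set.

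Put $\Gamma_m(Y)=1-\zeta_{10m}^T\zeta(Y)$. For $-1\le m\le d_L$ and large $\Lambda$, we have:

**(a)** $\Gamma_m\ge c_*$ on every low generator with $t\ne10m$, where $c_*>0$ may depend on all parameters except $\Lambda$.

**(b)** If $m<d_j-2G$, then $w\ge\Lambda w_j(m)$ on every generator that is not low, and on $(l,10m)$ for every $l<j$. This follows from (12) and part 2) of Lemma 2.

**Lemma 3.** Let $-1\le m\le m_{L-1}$, $j=\iota(m)$, and let $\Lambda$ be large. Suppose that $(Y,Y')\in\mathcal P$, $w(Y)=w_j(m)$ and $\Gamma_m(Y)=0$. Then every convex representation of $(Y,Y')$ uses only the generators $(l,10m)$ with $l\ge j$.

***Proof:*** These generators have $w=w_j(m)$ and $\Gamma_m=0$. If others carry weight, their normalized average has the same two values. By (b), all but a fraction $1/\Lambda$ of their weight is on low generators with $t\ne10m$. By (a), their average has $\Gamma_m\ge c_*-o(1)>0$, a contradiction. $\square$

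**Lemma 4.** Let $\varepsilon$ be a sufficiently small constant, $1\le j\le L$, and let $\Lambda$ be large. If the past at time $k_{j-1}$ is that of $P^j$, then $P^j$ is the optimal plan.

***Proof:*** Let $g$ be the gradient of $H_{k_{j-1}}$ at $P^j$. If the claim fails, then along a sequence $\Lambda\to\infty$ there are feasible plans $y$ with
$$\sum_tg_t(y_t-P^j_t)<0. \tag{13}$$
For $m_{j-1}-1\le m<e_j$, represent $(y[m],y[m+1])$ as a convex combination of generators, and let $\mu_m(l)$ be the weight of $(l,10m)$. If $m+1<m_j$, the generators $(l,10m)$ with $l\ge j$ coincide, and we assign all their weight to $j$.

Put $\xi=\max_m(1-\mu_m(j))$. If $\xi=0$, then $y=P^j$ through block $e_j$, and part 3) of Lemma 2 contradicts (13). So $\xi>0$.

*Step 1: Only the generators $(l,10m)$ with $l\ge j-1$ matter.* Apply Lemma 3 at $m=m_{j-1}-1$ and then at $m=m_{j-1}$. Both representations use only plans $j-1$ and $j$. They give the same weight $\delta\le\xi$ to plan $j-1$, since these plans differ on the shared block. Hence
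$$w(y[m])\le\delta w_{j-1}(m)+w_j(m)$$
at $m=m_{j-1}+1$, and by (9) at all later $m$.

For $m_{j-1}<m<e_j$, the generators other than $(j,10m)$ therefore contribute at most $(\delta+\xi/\Lambda)w_{j-1}(m)$ to $w(y[m])$. By (12), property (b) applies with $j-1$ in place of $j$. The generators listed there thus have total weight at most $2\xi/\Lambda$. Moreover,
$$\mu_m(j-1)\le\delta+\xi/\Lambda\qquad\text{for }m<e_{j-1}. \tag{14}$$

Low generators with $t\ne10m$ have total weight $o(\xi)$, by induction on $m$. Indeed, $\Gamma_m(P^l[m])$ is zero for $l\ge j$ and is $o(1)$ for $l=j-1$. The representation at $m-1$ thus gives $\Gamma_m(y[m])=o(\xi)$. Property (a), applied to the representation at $m$, completes the induction.

Pass to a subsequence along which $\delta/\xi\to\bar\delta$ and $\mu_m(l)/\xi\to\bar\mu_m(l)$ for $l\ge j-1$, $l\ne j$. By the definition of $\xi$, the $\bar\mu_m(l)$ are not all zero. We may also assume that $g\to\bar g$ and $P^l\to\bar P^l$ through block $e_j$. Then $(y-P^j)/\xi\to z$ on that range, where
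$$z=\sum_{l\ge j-1,\ l\ne j}\bar\mu_m(l)(\bar P^l-\bar P^j)\quad\text{on blocks }m\text{ and }m+1. \tag{15}$$
Here $\bar P^l=F^l$ before block $e_l$, and $\bar P^{j-1}$ is the exact ramp on blocks $e_{j-1},\dots,e_j$.

*Step 2: Identification of $z$.* Each block $m_{j-1}\le m<e_j$ has two expressions (15), which must agree.

On the lock half and the unused positions of a block, each $D^l$ is a combination of $1$ and $(-1)^t$. For $e_{j-1}\le m<e_j$, the difference $\bar P^{j-1}-F^{j-1}$ is not such a combination, because $-t-\bar y_t$ is constant on the lock half and takes other values at the unused positions. Hence $\bar\mu_m(j-1)$ has a constant value $\delta'$ for $m\ge e_{j-1}-1$. By (14), $\bar\mu_m(j-1)\le\bar\delta$ for all $m$.

Before block $e_j$, put $z'=z-\delta'(\bar P^{j-1}-F^{j-1})$. Then (15) becomes $z'=\sum_{l\ge j-1}\beta_l^mD^l$, where
$$\beta^m_{j-1}=-\bar\mu_m(j-1),\qquad\beta_l^m=\sum_{l'>l}\bar\mu_m(l')\quad(l\ge j).$$
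Only the decisions in $\mathcal L=\{l\ge j-1:m_l<e_j\}$ contribute. They belong to at most two consecutive levels, which use different counters. For $l\in\mathcal L$, put $\beta_l=\beta_l^{m_l}$.

The lock half determines the coefficients of $1$ and $(-1)^t$ in a block, so these coefficients, the flag and the counters can be compared separately. The flag gives $\beta_l^{m-1}=\beta_l^m$ for $m_l\le m<m_{l+1}$. The lock half gives the same equality on the blocks of the pulse of $D^l$. Since $q<n$, these two ranges form one interval, on which $\beta_l^m=\beta_l$.

The counters give, by induction on $m$,
$$\sum_{l:\,m_l<m}\beta_l^m=\sum_{l:\,m_l<m}\beta_l, \tag{16}$$
where $l$ runs over the members of $\mathcal L$ in any one level. The tents of a level are identical and begin after its last decision, so (16) also determines their total coefficient. Therefore
$$z'=\sum_{l\in\mathcal L}\beta_lD^l\quad\text{before block }e_j .$$
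Here $\beta_{j-1}=-\bar\delta$. The remaining coefficients are nonnegative and nonincreasing, because $\beta_l=\beta_l^{m_l-1}\le\beta_{l-1}^{m_l-1}=\beta_{l-1}$ for $l>j$.

Let $i$ and $i'$ be the levels of $j$ and $j-1$, and put
$$\Sigma=p_{i'}\bar\delta+p_i\sum_{l\ge j\text{ in level }i}\beta_l .$$
For $j<L$, the coefficient $\beta_j^m$ is zero if $m+1<m_j$, and equals $\beta_j$ if $m\in\{m_j-1,m_j\}$. For later $m$, it is at most the sum in $\Sigma$, by (16) and $\beta^m_{j-1}\ge\beta_{j-1}$. Since $p_{i'}\ge p_i$, we obtain, also for $j=L$,
$$\sum_{l\ne j}\bar\mu_m(l)\le\Sigma/p_i\quad\text{for every }m. \tag{17}$$
In particular, $\Sigma>0$.

*Step 3: The first-order cost is positive.* Write $\langle\bar g,\cdot\rangle$ for the pairing over the blocks before $e_j$.

Let $l\ge j$ be a decision of level $i$. Within distance $n$ of its pulse and tent, $\bar P^j_t=\alpha_i\sigma^t+O(h_i)$. These two parts have $\ell^1$ norm $O(h_i)$, and the flag and counter contribute $O(1)$ to the pairing. Since $h_i\ge1$, (11) gives
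$$\langle\bar g,D^l\rangle=2\alpha_i\gamma\big(-5n(1+\sigma)h_i+10U_i\chi_i\big)+O(h_i^2)=(1+O(\varepsilon))p_i. \tag{18}$$
For $l=j-1$, the first entry of the pulse has lag $i_0$, so its coefficient in (11) is $\gamma-\Delta$. This adds $2\alpha_{i'}\Delta h_{i'}=-2p_{i'}$, and the sign reverses:
$$\langle\bar g,D^{j-1}\rangle=-(1+O(\varepsilon))p_{i'}.$$

Now consider the decisions of level $i+1$, if there are any.

- If $j$ has $\nu\ge L_i/2$, then $e_j\ge B_{i+1}+5U_{i+1}$. The computation (18) applies to these decisions, and their contribution is nonnegative.
- Otherwise, monotonicity bounds each of their coefficients by $2\Sigma/(L_ip_i)$. Each pairing is $O(p_{i+1})$, since $\bar g=O(a_{i+1})$ on that level. Their total contribution has modulus at most $CL_{i+1}p_{i+1}\Sigma/(L_ip_i)\le C\varepsilon^3\Sigma$.

In both cases, $\langle\bar g,z'\rangle\ge(1-C\varepsilon)\Sigma$.

The difference $z-z'$ has $O(M_{j-1})$ nonzero entries. They have size $O(\bar\delta M_{j-1})$, and $\bar g=O(M_{j-1})$ there. By (12), $|\langle\bar g,z-z'\rangle|\le C\varepsilon^2\Sigma$.

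On block $e_j$, every $\bar P^l$ with $l\ge j-1$ is $O(M_j)$. So (15) and (17) give $z=O(M_j\Sigma/p_i)$ there. Estimate the first four entries directly, and apply part 3) of Lemma 2 to all later times. After division by $\xi$, the times from block $e_j$ on contribute at least $-CM_j^3\Sigma/p_i-o(1)\ge-C\varepsilon^2\Sigma-o(1)$.

Altogether,
$$\liminf\ \xi^{-1}\sum_tg_t(y_t-P^j_t)\ge(1-C\varepsilon)\Sigma>0$$
for small $\varepsilon$. This contradicts (13). $\square$

**Theorem 3.** Let Assumption 1 hold with $n\ge20$, and let $Q\succ0$ and $R>0$ be arbitrary. There is a constant $C$ with the following property. For all $T_0\ge\kappa\ge C$, there are a polytope $\mathcal X$ and an interval $\mathcal U$ satisfying Assumption 2, and an initial state with $T_{\min}\le T_0$, for which the controller (1) has
$$T\ge\frac{T_0\kappa^2}{(\log\kappa)^C}.$$

***Proof:*** Fix $\varepsilon$ as in Lemma 4, and take $\Lambda$ large. We show by induction that the closed loop follows $P^L$ through time $k_{L-1}$.

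Suppose it has done so before a time $t$ in block $m+1$. By Lemma 3, on blocks $m$ and $m+1$ every feasible plan is a convex combination of $P^L$ and at most one different plan $P^l$, with $m_l\in\{m,m+1\}$. These two first differ at $k_l$. If there is no such $l$, or if $t\ne k_l$, the past forces $y_t=P^L_t$. If $t=k_l$, Lemma 4 gives $y_t=P^{l+1}_t=P^L_t$.

No block of $P^L$ before $m_{L-1}$ vanishes, since its slack at the lock time is small. Hence $T\ge10(m_{L-1}-1)\ge L_I$. Moreover,
$$L_{i+1}a_{i+1}^2=L_ia_{i+1}^3\ge(\varepsilon/2)^3L_ia_i^2,\qquad a_I\le C,\qquad I\le C\log\log a_1 .$$
Therefore $T\ge cL_1a_1^2/(\log a_1)^C$.

By part 1) of Lemma 2, $P^0$ can be truncated by time $10d_0+C$. So $T_{\min}\le C_1L_1$ for a constant $C_1$. Scaling the constraints and the initial state by a common factor changes neither $T$ nor $T_{\min}$. After such a scaling, and after enlarging $C_1$, Assumption 2 holds with radius $C_1a_1$. Take $a_1=\lfloor\kappa/C_1\rfloor$ and $L_1=\lfloor T_0/C_1\rfloor$. $\square$

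**Remark 2.** On the instances of Theorem 3, both controllers of Theorem 1 settle in $O(T_0)$ steps. The first of them solves the same optimization problem as [1], but only once. The loss of a factor $\kappa^{2-o(1)}$ is therefore caused by replanning.

**Remark 3.** Theorem 3 also applies to the finite-horizon implementation in [1], if the terminal gain is the LQR gain, the terminal set is a neighborhood of the origin, and the horizon $N$ is large enough. Every finite-horizon plan then extends to an infinite one of equal cost. Conversely, each optimal infinite plan up to time $k_{L-1}$ is in the terminal set at stage $N$, where the terminal cost does not exceed its tail cost. So the two optimizers coincide. Since $N$ is large here, this does not test the estimate $N+n$ of [1].

## IV. An explicit example

The term $\kappa^{2/3}$ in Theorem 1 is needed even for $T_0=n+1$. Let $n\ge5$, let $a$ be large, and put $M=\lfloor\epsilon a^{2/3}\rfloor$ for a small constant $\epsilon$. Bound the state entries and the input by $Ca$, and impose on the last five entries of the state
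$$y_t\ge y_{t-1}-2,\qquad y_t\ge y_{t-4}+\frac Ma(y_{t-1}-y_{t-2})-4 .$$
The unit cube is admissible, so $\kappa=O(a)$ after scaling. Start with $y_{-3}=0$ and all other entries equal to $-a$.

The plan $(-a,0,0,\dots)$ is feasible, so $T_{\min}\le n+1$. The plan $(0,M,M-1,\dots,1,0,\dots)$ is also feasible, and costs $O(\epsilon^3a^2)$. For small $\epsilon$, the optimal first move therefore has $|y_0|\le a/2$. This holds for positive definite weights and for the singular weights of Theorem 1.

The second constraint then forces $y_1\ge M/2-4$, and the first allows a descent of at most $2$ per step. Settling takes at least $M/4-2\ge c\kappa^{2/3}$ steps.

## V. Conclusion

For controllable single-input plants of order at least 20, with $T_0\ge\kappa$ and $\kappa$ large, the infinite-horizon finite-time MPC of [1] has worst-case settling time $T_0\kappa^2/(\log\kappa)^{\Theta(1)}$. No fixed positive definite weights avoid this. Keeping the first plan, or penalizing only the deviation from the deadbeat law, reduces the bound to $T_0+O((T_0\kappa^2)^{1/3})$.

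The polytopes in the lower bound are asymmetric and finely tuned to the plant and weights, so the result does not describe typical constraints. The threshold $n\ge20$ comes from the block format and has not been optimized. The smallest such order, the exact power of the logarithm, and the worst case for a fixed finite horizon are not determined here.
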